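\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inj}{\mathrm{inj}}

\title{Certifying the True Robust Radius of Gaussian Smoothing\\ at the Monte Carlo Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding Gaussian noise to the input of a classifier yields a certified $\ell_2$ radius. The radii of Li, Chen, Wang and Carin and of Cohen, Rosenfeld and Kolter depend on two class probabilities. They can be estimated from $n$ evaluations at rate $n^{-1/2}$, but they may stay far below the true robust radius of the smoothed classifier. We show that the true radius, up to any fixed multiple of the noise level, can be certified at the same rate apart from logarithms, in every dimension. Our certificate is valid for every classifier and uses only labels at points chosen in advance. It falls short of the true radius by $O(\kappa^{-2}n^{-1/2}\log^2 n)$, where $\kappa$ is the slope with which the vote margin reaches zero. For fixed $\kappa$ it is computed in polynomial time. We also prove that the exponents of $n$ and of $\kappa$ are both optimal, even among adaptive methods with unlimited computation.
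\end{abstract}

\section{Introduction}

Small changes to an input can alter the prediction of a neural network \cite{szegedy}. A certified defense returns, with each prediction, a radius within which this cannot happen. Additive noise provides such a defense without any assumption on the network \cite{lecuyer}.

Let $p_{(1)}\ge p_{(2)}$ be the two largest class probabilities at $x$ under $N(0,\sigma^2I)$ noise. The main theorem of Li et al.\ \cite[Theorem 2]{li} shows that the most likely class is constant within a distance $L(p_{(1)},p_{(2)})$ of $x$, derived from R\'enyi divergence. Cohen et al.\ \cite{cohen} enlarged this distance to
\begin{equation}\label{eq:np}
\tfrac{\sigma}{2}\big(\Phi^{-1}(p_{(1)})-\Phi^{-1}(p_{(2)})\big),
\end{equation}
where $\Phi$ is the standard normal distribution function. No larger function of the two probabilities is valid. For an individual classifier, however, \eqref{eq:np} is usually smaller than the true robust radius, and more samples do not close the gap.

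We replace these bounds by the true radius and determine how fast it can be certified. The paper has three contributions.
\begin{itemize}
\item We give a certificate that is valid for every classifier and is within $\tilde O(\kappa^{-2}n^{-1/2})$ of the true radius after $n$ evaluations (Theorem~\ref{thm:main}). Accuracy $\eps$ thus costs $\tilde O(\kappa^{-4}\eps^{-2})$ evaluations in any dimension, and polynomial time when $\kappa$ is fixed.
\item We show that the slope $\kappa$ is positive unless the decision boundary is singular at a nearest point, and we give two dimension-free estimates for it (Proposition~\ref{prop:slope}).
\item We prove that no black-box certifier, adaptive or not, improves either exponent (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Background and Related Work}

Several certificates go beyond \eqref{eq:np} by measuring more than two probabilities. Gradient information is used in \cite{mohapatra,levine}, and a second noise distribution in \cite{dsrs}. Each takes the worst case over all classifiers that share a few statistics, so a gap to the true radius remains. Recent work such as \cite{park,zargarbashi} lowers the cost of certificates of the form \eqref{eq:np}.

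The two works closest to ours aim at the true radius. Mohapatra et al.\ \cite{mohapatra} observe that the full Taylor series of the smoothed classifier determines it. They estimate only the terms of order at most one, and their estimate of the squared gradient norm has an error term of order $\sqrt d/n$ in dimension $d$. Ettedgui et al.\ \cite{ettedgui} approximate the exact certificate to any precision, using a number of noise distributions exponential in $d$.

We borrow several ideas from other areas. The substitution $a\mapsto Ma/|a|$, with $M$ a Gaussian matrix, is due to Ghazi, Kamath and Raghavendra \cite{gkr}, who show that it preserves correlations. We need it to preserve minima over balls, with error $D^{-1/2}$ in dimension $D$. An analogue for eigenvalues of matrices was proved by Swartworth and Woodruff \cite{sw}. Finding important directions by principal components of smoothed gradients follows De, Mossel and Neeman \cite{dmn}. Estimating a squared gradient norm from two independent samples appears in \cite{mohapatra}. Our lower bound uses the spiked tensor model \cite{rm}, in the spirit of the non-adaptive lower bound for matrices in \cite{lw}.

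\section{Preliminaries}

\subsection{Notation}
A base classifier is a measurable, possibly randomized map $f:\R^d\to\{1,\dots,k\}$, as in \cite{cohen}. A classifier on $[0,1]^d$ can be extended by clipping. We write $Y,Z$ for independent standard Gaussian vectors, and $p_c(x)=\Pr(f(x+\sigma Z)=c)$. The smoothed classifier predicts $\arg\max_c p_c(x)$.

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the $L^p$ norm is $\|\cdot\|_p$. For a tensor $T$, $\|T\|_\inj$ is the maximum of $|T(u_1,\dots,u_j)|$ over unit vectors.

Radii are measured in units of $\sigma$ and are capped at a fixed number $r\ge2$. Unless stated otherwise, $C$ denotes a constant that depends only on $r$ and may change from line to line.

\subsection{Robust Radius and Slope}
Fix $x$. The margin of class $c$ is
\[
\mu_c(\delta)=p_c(x+\sigma\delta)-\max_{c'\ne c}p_{c'}(x+\sigma\delta).
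\]
\begin{definition}
Suppose the top class at $x$ is unique, and let $\mu$ be its margin. The \emph{true radius} $R^*$ is the largest $R\le r$ such that $\mu(\delta)>0$ whenever $|\delta|<R$. The \emph{slope} $\kappa^*$ is the largest $\kappa\in[0,1]$ such that $\mu(\delta)\ge\kappa(R^*-|\delta|)$ whenever $|\delta|\le R^*$.
\end{definition}
Up to the cap, no valid certificate for the smoothed classifier exceeds $\sigma R^*$.

\subsection{Estimating a Smoothed Function}
The \emph{smoothing} of a function $H$ is
\[
G(w)=\E H(w+Z)=\E[H(Z)e_w(Z)],\qquad e_w(a)=e^{\ip wa-|w|^2/2}.
\]
Its gradient is $\E[H(w+Z)Z]$, so $|\nabla G|\le1$ when $|H|\le1$. A \emph{batch} of size $b$ consists of independent pairs $(a_i,o_i)$, where $a_i$ is standard Gaussian, $|o_i|\le1$ and $\E[o_i\mid a_i]=H(a_i)$. From a batch we estimate $G(w)$ and $\nabla G(w)$ by
\begin{equation}\label{eq:est}
\hat G(w)=\frac1b\sum_i o_i\,\omega_w(a_i),\qquad
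\hat\Gamma(w)=\frac1b\sum_i o_i\,\omega_w(a_i)(a_i-w).
\end{equation}
Here $\omega_w(a)=e_w(a)\mathbf 1\{|\ip\theta{a-w}|\le2\sqrt{\log b}\}$ with $\theta=w/|w|$. If $w=0$, then $\theta$ is any fixed unit vector.

\section{Certifying the True Radius}

Algorithm~\ref{alg} compares two classes. It restricts $f$ to a random subspace of dimension $D$, searches a grid in the $K$ most important directions, and treats the other directions by a fixed-point iteration. The constants $c_0\le1$ and $C_0$ depend only on $r$.

\begin{algorithm}[ht]
\caption{One run for the classes $c,c'$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Integers $K\ge1$ and $D\ge3$ with $D\ge K\log D$.
\STATE Set $J=\lceil\log_2D\rceil$, $t_0=c_0\sqrt K$ and $\eps=C_0\sqrt{\log D/D}$. If $\eps\ge1$, return $0$.
\STATE Draw $M\in\R^{d\times D}$ with independent $N(0,1)$ entries. To observe $o(a)$ for $a\in\R^D$, evaluate $f(x+\sigma Ma/|a|)$ and record $1$ for class $c$, $-1$ for class $c'$, and $0$ otherwise.
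\STATE Draw independent standard Gaussian $Y_l,Z_{li}\in\R^D$ for $l\le D$, $i\le K$. Form the matrix $\hat\Xi$ with columns $\frac1{K\sqrt D}\sum_i o\big((Y_l+Z_{li})/\sqrt2\big)Z_{li}$. Let $V$ be the span of its top $K$ left singular vectors, and $P$ the projection onto $V^\perp$.
\STATE Draw $J+2$ independent batches of size $KD$, with estimates $\hat G_i,\hat\Gamma_i$ as in \eqref{eq:est}.
\STATE Let $\mathcal N$ consist of the $v\in V$ with $|v|\le r$ whose coordinates in the singular basis lie in $D^{-1}\mathbb Z$. Let $\mathcal T=\{t_0i/D:1\le i\le D\}$.
\FOR{$v\in\mathcal N$ and $t\in\mathcal T$}
\STATE Set $y_0=0$ and $y_i=-tP\hat\Gamma_i(v+y_{i-1})$ for $i\le J$. With $w=v+y_J$, set
\[\hat\Psi(v,t)=\hat G_{J+1}(w)+\tfrac t2\ip{P\hat\Gamma_{J+1}(w)}{P\hat\Gamma_{J+2}(w)}.\]
\ENDFOR
\STATE Return the smaller of $r$ and
$\displaystyle\min_{v\in\mathcal N}\Big(|v|^2+2\max_{t\in\mathcal T}t\,\big(\hat\Psi(v,t)-\eps\big)_+\Big)^{1/2}$.
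\end{algorithmic}
\end{algorithm}

To reach the rate $n^{-1/2}$, the dimension $D$ must be almost as large as $n$. The errors of the gradient estimates are then not small in Euclidean norm, and the iterates need not approach the minimizer in that norm. The analysis rests on the fact that a smoothed function and its gradient are Lipschitz for a much weaker seminorm, given by a matrix of trace at most one. In that seminorm the errors are small and the iteration contracts. This leads to the following lemma. All proofs are in the appendix.

\begin{lemma}\label{lem:run}
Let $g(\delta)=p_c(x+\sigma\delta)-p_{c'}(x+\sigma\delta)$. Algorithm~\ref{alg} uses at most $(J+3)KD$ evaluations. With probability at least $3/4$, its output $\hat R$ has both of the following properties.
\begin{enumerate}
\item[(a)] $g(\delta)>0$ whenever $|\delta|<\hat R$.
\item[(b)] If $R\le r$ and $g(\delta)\ge\frac{R^2-|\delta|^2}{2t_0}+2\eps$ for all $|\delta|\le R$, then $\hat R\ge R$.
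\end{enumerate}
\end{lemma}

The full certifier takes a budget $n\ge2$, a failure probability $\beta\le1/2$ and a parameter $\kappa_0\in(0,1]$. Put $\Lambda=\log(nk/\beta)$. For each $K\in\{1,4,16,\dots\}$ with $K\le4r^2/(c_0\kappa_0)^2$, let
\[
D_K=\lfloor n/(C_1K\Lambda^3)\rfloor ,
\]
where $C_1$ is a large absolute constant. Discard $K$ unless $D_K\ge3$ and $D_K\ge K\log D_K$. For each remaining $K$, make $2\lceil8\Lambda\rceil+1$ independent runs, using the same evaluations for all pairs of classes. Let $\hat R_{c,c',K}$ be the median output. Return
\[
\hat R=\max_c\min_{c'\ne c}\max_K\hat R_{c,c',K}
\]
and a maximizing class $\hat c$. If no $K$ remains, return $\hat R=0$.

\begin{theorem}\label{thm:main}
For all $d,k,\sigma,f$ and $x$, the certifier evaluates $f$ at no more than $n$ points, chosen independently of $f$. With probability at least $1-\beta$ the following hold.
\begin{enumerate}
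\item[(i)] The smoothed classifier predicts $\hat c$ at every $x'$ with $|x'-x|<\sigma\hat R$.
\item[(ii)] We have $\hat R\ge R$ for every $R\le r$ for which some class $c$ and some $\kappa\in[\kappa_0,1]$ satisfy
\begin{equation}\label{eq:cond}
\mu_c(\delta)\ge\kappa(R-|\delta|)+\frac{C\Lambda^2}{\kappa\sqrt n}\qquad\text{for all }|\delta|\le R.
\end{equation}
\end{enumerate}
In particular, if $\kappa^*\ge\kappa_0$, then on this event
\begin{equation}\label{eq:rate}
R^*-\frac{C\log^2(nk/\beta)}{(\kappa^*)^2\sqrt n}\ \le\ \hat R\ \le\ R^*.
\end{equation}
Apart from evaluating $f$, the certifier uses $O(dn^2)+k^2n^{C/\kappa_0^2}$ operations on real numbers.
\end{theorem}

\paragraph{Choice of $\kappa_0$} Part (i) holds whatever the slope is, so a poor choice of $\kappa_0$ cannot produce a false certificate. The parameter only limits the running time. With $\kappa_0=n^{-1/4}$, the bound \eqref{eq:rate} holds for every $\kappa^*>0$, since its left side is negative for smaller slopes. The certifier therefore need not know $\kappa^*$. Part (ii) remains informative when $\kappa^*=0$: every ball on which the margin is at least $C\Lambda n^{-1/4}$ is then certified.

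\paragraph{Size of the Slope} A zero slope is a degenerate case, and high dimension alone does not make the slope small. To state this, let $R^*_\tau$ and $\kappa^*_\tau$ be the radius and slope of $\mu-\tau$. They describe the smoothed classifier that abstains unless its margin exceeds $\tau\ge0$. Theorem~\ref{thm:main} applies to it with the same proof, after replacing $\eps$ by $\eps+\tau$ in the last line of Algorithm~\ref{alg}.

\begin{proposition}\label{prop:slope}
Let $c$ be the unique top class at $x$.
\begin{enumerate}
\item[(a)] Suppose that, for each $c'\ne c$, the function $p_c-p_{c'}$ has nonzero gradient at each of its zeros at distance $\sigma R^*$ from $x$. Then $\kappa^*>0$.
\item[(b)] If $k=2$, $f$ is deterministic and $f^{-1}(c)$ is convex, then $\kappa^*\ge\log(2p_{(1)})/r$.
\item[(c)] For every $f$ and $\kappa\le1$, the thresholds $\tau\in[0,\mu(0))$ with $\kappa^*_\tau<\kappa$ have Lebesgue measure at most $2r\kappa$.
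\end{enumerate}
\end{proposition}

\section{Optimality of the Rate}

An \emph{$n$-query certifier} is any randomized procedure that evaluates $f$ at $n$ points, each of which may depend on earlier answers, and returns $\hat R$ with $\Pr(\hat R\le R^*)\ge0.9$ for every $f$.

\begin{theorem}\label{thm:lower}
For each integer $m\ge4$ there is $c_m>0$ with the following property. Let $\kappa\le c_m$, $d\ge\kappa^{-2}$ and $n\ge\kappa^{-5m}$. For every $n$-query certifier there is a randomized binary classifier with $\kappa^*\ge\kappa$ for which
\[
\Pr\left(\hat R\le R^*-\frac{c_m}{\kappa^{2-3/m}\sqrt n\,(\log n)^{m/2}}\right)\ge\frac12 .
\]
\end{theorem}

Letting $n$ grow with $\kappa$ fixed rules out any rate $n^{-b}$ with $b>1/2$. Taking $m$ large and $n=\lceil\kappa^{-5m}\rceil$ rules out any rate $\kappa^{-a}n^{-1/2}\,\mathrm{polylog}(n)$ with $a<2$. So both exponents in \eqref{eq:rate} are optimal, and the dependence on the slope cannot be removed.

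\section{Comparison to \cite{li} and \cite{cohen}}

All three results certify the same smoothed classifier, so none changes its accuracy. All three evaluate $f$ only at points with law $N(x,\sigma^2I)$. Our points are correlated through $M$, and we use their positions as well as their labels.

As $n$ grows, the earlier certificates converge to functions of $p_{(1)}$ and $p_{(2)}$, whereas ours converges to $\sigma R^*$. For example, let $x=0$, and let $f$ predict one class on the slab $|z_1|\le\sigma$ and another outside it. Then \eqref{eq:np} is about $0.48\sigma$, and the bound of \cite{li} is no larger. The true radius is about $0.93\sigma$, and Proposition~\ref{prop:slope}(b) bounds the slope in every dimension.

For small $n$ the earlier certificates may be larger than ours. Splitting $n$ and $\beta$ between our certifier and that of \cite{cohen}, and reporting the larger radius, keeps both guarantees.

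\section{Conclusions}

The true robust radius of a Gaussian-smoothed classifier can be certified at rate $\kappa^{-2}n^{-1/2}$, up to logarithms and in any dimension, and both exponents are optimal. The result is theoretical, and we have run no experiments. The constants grow rapidly with $r$, and the degree of the polynomial running time grows like $\kappa_0^{-2}$. It remains open whether the logarithms are needed, and whether adaptive queries help when $n$ is only a small power of $1/\kappa$.

\begin{thebibliography}{99}
\bibitem{szegedy} C. Szegedy et al. Intriguing properties of neural networks. arXiv:1312.6199, 2013.
\bibitem{lecuyer} M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S\&P, 2019.
\bibitem{li} B. Li, C. Chen, W. Wang, L. Carin. Certified adversarial robustness with additive noise. NeurIPS, 2019.
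\bibitem{cohen} J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
\bibitem{mohapatra} J. Mohapatra, C.-Y. Ko, T.-W. Weng, P.-Y. Chen, S. Liu, L. Daniel. Higher-order certification for randomized smoothing. NeurIPS, 2020.
\bibitem{levine} A. Levine, A. Kumar, T. Goldstein, S. Feizi. Tight second-order certificates for randomized smoothing. Preprint, 2020.
\bibitem{dsrs} L. Li, J. Zhang, T. Xie, B. Li. Double sampling randomized smoothing. ICML, 2022.
\bibitem{park} J.-I. Park, S. Chaudhari, C. Joe-Wong, J. M. F. Moura. RRISE: Robust radius inference via a surrogate estimator. arXiv:2606.02876, 2026.
\bibitem{zargarbashi} S. H. Zargarbashi, M. S. Akhondzadeh, A. Bojchevski. Should we pay this much for robustness? Efficient proxy certificates with marginal guarantees. arXiv:2611.08035, 2026.
\bibitem{ettedgui} R. Ettedgui, A. Araujo, R. Pinot, Y. Chevaleyre, J. Atif. Towards evading the limits of randomized smoothing: A theoretical analysis. arXiv:2206.01715, 2022.
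\bibitem{gkr} B. Ghazi, P. Kamath, P. Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. arXiv:1708.03808, 2017.
\bibitem{sw} W. Swartworth, D. P. Woodruff. Optimal eigenvalue approximation via sketching. arXiv:2304.09281, 2023.
\bibitem{dmn} A. De, E. Mossel, J. Neeman. Robust testing of low-dimensional functions. arXiv:2004.11642, 2020.
\bibitem{rm} E. Richard, A. Montanari. A statistical model for tensor PCA. NeurIPS, 2014.
\bibitem{lw} Y. Li, D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. arXiv:2202.09797.
\bibitem{lt} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem{banach} S. Banach. \"Uber homogene Polynome in $(L^2)$. Studia Math.\ 7, 1938.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found.\ Comput.\ Math.\ 12, 2012.
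\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge, 2014.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

We use symmetrization, the contraction principle, the Khintchine and Bernstein inequalities \cite{lt,vershynin}, and the following facts. Their constants are absolute.
\begin{enumerate}
\item[(F1)] If $\phi$ is $L$-Lipschitz and $p\ge1$, then $\|\phi(Z)-\E\phi(Z)\|_p\le CL\sqrt p$ \cite{lt}.
\item[(F2)] A symmetric tensor has $\|T\|_\inj=\max_{|u|=1}|T(u,\dots,u)|$ \cite{banach}.
\item[(F3)] For a standard Gaussian $d\times D$ matrix $M$ and a bounded set $S\subset\R^d$, we have $\E\sup_{s\in S}\big||M^\top s|-\sqrt D|s|\big|\le C\,\E\sup_{s\in S}|\ip sZ|$ \cite[Theorem 9.1.1]{vershynin}.
\item[(F4)] If $X_1,\dots,X_D$ are independent $D\times D$ matrices with $0\preceq X_l\preceq LI$ and $\E X_l=I$, then $\frac1D\sum_lX_l\succeq\frac12I$ except with probability $De^{-D/(8L)}$ \cite{tropp}.
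\item[(F5)] A polynomial $\phi$ of degree $j$ in independent random signs has $\|\phi\|_p\le p^{j/2}\|\phi\|_2$ for $p\ge2$ \cite{odonnell}.
\end{enumerate}

Every $h$ that is square integrable for the Gaussian measure has a Hermite expansion $h=\sum_jh_j$. Its smoothing is $g=\sum_jg_j$, where
\[
g_j(\delta)=\frac{T_j(\delta,\dots,\delta)}{\sqrt{j!}},\qquad h_j(z)=\E\,g_j(z+\mathrm iZ),
\]
and the $T_j$ are symmetric tensors with $\|T_j\|_F=\|h_j\|_2$. When $|h|\le1$, define
\begin{equation}\label{eq:sigma}
\xi(y)=\E\big[h\big((y+Z)/\sqrt2\big)Z\big],\qquad \Sigma=\E\,\xi(Y)\xi(Y)^\top,\qquad |u|_\Sigma=|\Sigma^{1/2}u|.
\end{equation}
Then $|\xi|\le1$, so $\operatorname{tr}\Sigma\le1$.

\begin{lemma}\label{lem:weak}
For $|\delta|\le3r$, all $u$ and all $j\ge1$,
\[
|\ip u{\nabla g(\delta)}|\le C|u|_\Sigma,\quad |\nabla^2g(\delta)u|\le C|u|_\Sigma,\quad \|T_j(u,\cdot)\|_F\le2^{j/2}|u|_\Sigma .
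\]
\end{lemma}
\begin{proof}
Write $g(\delta)=\E h(\delta+(Y+Z)/\sqrt2)$ and differentiate the density of $Z$. This gives $\ip u{\nabla g(\delta)}=\sqrt2\,\psi(\sqrt2\delta)$, where $\psi(w)=\E[\ip u{\xi(Y)}e_w(Y)]$. The function $\ip u{\xi}$ has $L^2$ norm $|u|_\Sigma$. By Cauchy--Schwarz, $|\psi|$ and $|\nabla\psi|$ are at most $C|u|_\Sigma$ on the ball of radius $3\sqrt2r$, which proves the first two bounds. Let $S_l$ be the tensors of $\psi$. Comparing terms of degree $j-1$ gives $\sqrt j\,T_j(u,\cdot)=2^{j/2}S_{j-1}$, and $\|S_{j-1}\|_F\le|u|_\Sigma$.
\end{proof}

\begin{lemma}\label{lem:sketch}
Let $h:\R^d\to[-1,1]$ and $H(a)=h(Ma/|a|)$, with smoothings $g$ and $G$. With probability at least $0.9$ over $M$,
\[
\Big|\min_{|w|\le R}G(w)-\min_{|\delta|\le R}g(\delta)\Big|\le\frac C{\sqrt D}\qquad\text{for all }R\le r.
\]
\end{lemma}
\begin{proof}
We may assume $D\ge16r^4$. Write $\hat a=a/|a|$ and define
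\[
Q_j(w)=\big(|w|/\sqrt D\big)^jh_j(M\hat w)=\E_Z\,g_j\big((Mw+\mathrm i|w|Z)/\sqrt D\big).
\]
Only even powers of $|w|$ survive the expectation, so $Q_j$ is a homogeneous polynomial of degree $j$. The vectors $M\hat w$ and $M\hat w'$ are standard Gaussian with correlation $\ip{\hat w}{\hat w'}$. Hence
\begin{equation}\label{eq:cov}
\E_M\,Q_j(w)Q_l(w')=\mathbf 1_{j=l}\,\|T_j\|_F^2\,\big(\ip w{w'}/D\big)^j .
\end{equation}

\emph{Step 1: the Taylor term $G_j$ is close to $Q_j$.}
Let $\Pi_j$ be the projection onto Hermite degree $j$ on $\R^D$. Let $\tilde Q_j(a)=\E Q_j(a+\mathrm iZ)$, which has pure degree $j$ and smoothing $Q_j$. For independent standard Gaussian $a,a'\in\R^D$ and $\zeta\in\R$, put
\[
c_{jl}=\|\Pi_j(\hat a^{\otimes l})\|_2^2,\qquad
\alpha_j=\E\Big(\frac{|a|+\mathrm i\zeta}{\sqrt D}\Big)^j,\qquad
\pi_j=\prod_{i<j}\Big(1+\frac iD\Big).
\]
Note that $\sum_jc_{jl}=1$. We have $H(a)=\sum_lQ_l(\sqrt D\hat a)$ in $L^2$ of $(M,a)$. By \eqref{eq:cov},
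\[
\E\|\Pi_jH\|_2^2=\sum_l\|T_l\|_F^2c_{jl},\qquad \E[H(a)\tilde Q_j(a)]=\|T_j\|_F^2\alpha_j .
\]
The same identity shows that the coefficient of the monomial $w^\nu$ in $Q_j$ has second moment $\|T_j\|_F^2D^{-j}j!/\nu!$. The matching Hermite polynomial has squared norm $\nu!$, and there are $\binom{D+j-1}j$ monomials. So $\E\|\tilde Q_j\|_2^2=\|T_j\|_F^2\pi_j$, and
\begin{equation}\label{eq:fock}
\E\|\Pi_jH-\tilde Q_j\|_2^2=\|T_j\|_F^2(c_{jj}-2\alpha_j+\pi_j)+\sum_{l\ne j}\|T_l\|_F^2c_{jl}.
\end{equation}

Let $j\le D$. Then $0\le\pi_j-1\le e^{j^2/(2D)}-1\le C^j/D$. The variable $X=(|a|+\mathrm i\zeta)/\sqrt D-1$ has $|\E X|\le1/D$, and $\|X\|_i\le C\sqrt{i/D}$ by (F1). Expanding $(1+X)^j$ gives $|\alpha_j-1|\le C^j/D$. Since $c_{jj}\le1$, the bracket in \eqref{eq:fock} is at most $C^j/D$. It is also nonnegative, as we see by applying \eqref{eq:fock} to a function of pure degree $j$. Hence $1-c_{jj}\le C^j/D$.

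For $l<j$ this gives $c_{jl}\le1-c_{ll}\le C^j/D$. Parity gives $c_{j,j+1}=0$. For $l\ge j+2$, write $c_{jl}=\E[\ip{\hat a}{\hat a'}^l\Pi_j(a,a')]$, using the kernel of $\Pi_j$. By Cauchy--Schwarz,
\[
c_{jl}^2\le\E\ip{\hat a}{\hat a'}^{2j+4}\binom{D+j-1}j
=\frac{(2j+3)!!}{D(D+2)\cdots(D+2j+2)}\binom{D+j-1}j\le\frac{(2j+3)!!}{j!\,D^2}.
\]
As $\sum_l\|T_l\|_F^2\le1$, the quantity \eqref{eq:fock} is at most $C^{j+1}/D$. Also $|G_j(w)-Q_j(w)|\le\|\Pi_jH-\tilde Q_j\|_2|w|^j/\sqrt{j!}$. Therefore
\begin{equation}\label{eq:s1}
\E\sup_{|w|\le r}\sum_{j\le D}|G_j(w)-Q_j(w)|\le C/\sqrt D.
\end{equation}

\emph{Step 2: weak directions contribute little.}
Let $P_U$ project onto the span $U$ of the top $\min(d,D)$ eigenvectors of $\Sigma$. Then $|u|_\Sigma\le|u|/\sqrt D$ for $u\perp U$. Split $T_j=T_j'+T_j''$ with $T_j'=P_U^{\otimes j}T_j$, and split $g_j,h_j,Q_j$ in the same way. Inserting $P_U$ in one argument at a time and using Lemma~\ref{lem:weak} gives
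\[
T_0''=0,\qquad \|T_j''\|_\inj\le j2^{j/2}/\sqrt D,\qquad \|T_j''\|_F\le1 .
\]

Let $Z_1,\dots,Z_j$ be independent standard Gaussian vectors, and $Z=\sum_iZ_i/\sqrt j$. Then
\[
\E[T_j''(Z_1,\dots,Z_j)\mid Z]=j^{-j/2}\sqrt{j!}\,h_j''(Z),
\]
because both sides have the same expectation against every $e_w(Z)$. So $\|h_j''\|_p\le e^{j/2}\|T_j''(Z_1,\dots,Z_j)\|_p$. Let $N_i$ and $F_i$ be the injective and Frobenius norms of $T_j''(Z_1,\dots,Z_i,\cdot)$. Given the earlier vectors, they are Lipschitz in $Z_i$ with constants $N_{i-1}$ and $F_{i-1}$, and both have mean at most $F_{i-1}$. By (F1),
\[
\|N_i\|_p\le\|F_{i-1}\|_p+C\sqrt p\,\|N_{i-1}\|_p,\qquad \|F_i\|_p\le C\sqrt p\,\|F_{i-1}\|_p .
\]
It follows that $\|h_j''\|_p\le(C\sqrt p)^j(\|T_j''\|_\inj+j/\sqrt p)$. For $1\le j\le D$ take $p=D/\sqrt j\ge1$. Then every unit vector $\theta$ satisfies
\[
\|Q_j''(\theta)\|_p=D^{-j/2}\|h_j''\|_p\le C^jj^{-j/4}/\sqrt D .
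\]
By (F2), the maximum of $|Q_j''|$ on the sphere is at most twice its maximum on a $1/(2j)$-net. There is such a net with at most $(1+4j)^D$ points. Bounding the maximum over it by an $\ell_p$ norm costs a factor $(1+4j)^{D/p}\le C^j$. Thus
\begin{equation}\label{eq:s2}
\E\sup_{|w|\le r}\sum_{j\le D}|Q_j''(w)|\le D^{-1/2}\sum_{j\ge1}(Cr)^jj^{-j/4}\le C/\sqrt D.
\end{equation}

\emph{Step 3: the remaining part.}
Let $A=P_UM/\sqrt D$. The standard bound for Gaussian matrices gives $\|A\|\le3$ except with probability $e^{-D/2}$. Assume this, and let $|w|\le r$. Taking the expectation in the definition of $Q_j'$ gives
\[
Q_j'(w)=\sum_{i\ge0}\frac1{i!}\Big(-\frac{|w|^2}{2D}\Big)^i(\Delta^ig_j')(Aw).
\]
The term $i=0$ is $g_j(Aw)$. Put $l=j-2i$. Since $\|P_U\|_F\le\sqrt D$, we have $|\Delta^ig_j'(Aw)|\le\sqrt{j!}\,D^{i/2}(3r)^l/l!$. Moreover $j!\le2^jl!(2i)!$ gives $\sqrt{j!}\le2^{l/2}4^i\,i!\sqrt{l!}$. So the terms with $i\ge1$, summed over all $j$, total at most
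\[
\sum_{i\ge1}\Big(\frac{2r^2}{\sqrt D}\Big)^i\sum_{l\ge0}\frac{(3\sqrt2r)^l}{\sqrt{l!}}\le\frac C{\sqrt D}.
\]
The terms of degree $j>D$ in $G(w)$ and $g(Aw)$ are at most $(3r)^j/\sqrt{j!}$, and they sum to at most $C/\sqrt D$. With \eqref{eq:s1}, \eqref{eq:s2} and Markov's inequality, we get $\sup_{|w|\le r}|G(w)-g(Aw)|\le C/\sqrt D$ with probability at least $0.95$.

\emph{Step 4: comparing the balls.}
The Hausdorff distance between $\{\Sigma^{1/2}Aw:|w|\le1\}$ and $\{\Sigma^{1/2}\delta:|\delta|\le1\}$ is the largest difference of their support functions,
\[
\sup_{|u|\le1}\big||A^\top\Sigma^{1/2}u|-|\Sigma^{1/2}u|\big| .
\]
Apply (F3) to $S=\{P_U\Sigma^{1/2}u:|u|\le1\}$, and use $\operatorname{tr}\Sigma\le1$ and $\|(I-P_U)\Sigma^{1/2}\|\le D^{-1/2}$. The distance is then at most $C/\sqrt D$ with probability at least $0.95$. By Lemma~\ref{lem:weak}, $g$ is $C$-Lipschitz for $|\cdot|_\Sigma$ on the ball of radius $3r$. Hence $\min_{|w|\le R}g(Aw)$ and $\min_{|\delta|\le R}g(\delta)$ differ by at most $C/\sqrt D$ for every $R\le r$.
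\end{proof}

In the next two lemmas, $H:\R^D\to[-1,1]$ is fixed, $G$ is its smoothing, and $\xi,\Sigma$ are defined from $H$ by \eqref{eq:sigma}.

\begin{lemma}\label{lem:batch}
Fix $|w|\le2r$, a matrix $B$ and $1\le p\le b^{3/4}$. For a batch of size $b$, each of the following fails with probability at most $e^{-p}$:
\[
|\hat G(w)-G(w)|\le C\sqrt{p/b},\qquad
|B(\hat\Gamma(w)-\nabla G(w))|\le C\,\frac{\|B\|_F+\sqrt p\,\|B\|}{\sqrt b}.
\]
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, both biases have norm at most $\Pr(|Z_1|>2\sqrt{\log b})^{1/2}\le\sqrt2/b$. Write $a_i-w=s_i\theta+a_i^\perp$ with $a_i^\perp\perp\theta$. The weight $\omega_i=\omega_w(a_i)$ depends only on $s_i$. The variables $\omega_i^2(1+s_i^2)$ have mean at most $C$ and are bounded by $Cb^{1/4}$. By Bernstein's inequality their sum $S$ has $\|S\|_p\le C(b+pb^{1/4})\le Cb$.

Symmetrize with random signs $\epsilon_i$, and remove the $o_i$ by the contraction principle:
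\[
\big\||B(\hat\Gamma-\E\hat\Gamma)|\big\|_p\le\frac2b\Big\|\,\Big|B\sum_i\epsilon_i\omega_i(s_i\theta+a_i^\perp)\Big|\,\Big\|_p .
\]
Condition on the $s_i$. By Khintchine's inequality, the part along $\theta$ contributes at most $C\sqrt{pS}\,\|B\|$. The sum $\sum_i\epsilon_i\omega_ia_i^\perp$ is centered Gaussian with covariance at most $SI$, so by (F1) it contributes at most $\sqrt S(\|B\|_F+C\sqrt p\|B\|)$. Integrate over the $s_i$ and apply Markov's inequality. The proof for $\hat G$ is the same and needs only the Khintchine step.
\end{proof}

\begin{lemma}\label{lem:pca}
With probability at least $0.98$, the projection in Algorithm~\ref{alg} satisfies $\|\Sigma^{1/2}P\|\le C/\sqrt K$.
\end{lemma}
\begin{proof}
Let $\Xi$ have columns $\xi(Y_l)/\sqrt D$. Given the $Y_l$, and for unit vectors $u,u'$, the variable $\ip u{(\hat\Xi-\Xi)u'}$ is a sum of independent centered sub-Gaussian terms with total variance proxy $C/(KD)$. A union bound over two $1/4$-nets gives $\|\hat\Xi-\Xi\|\le C/\sqrt K$ with probability at least $0.99$. Since $\|\Xi\|_F\le1$, the $(K+1)$-st singular value of $\Xi$ is at most $K^{-1/2}$. Hence $\|\hat\Xi^\top P\|\le C/\sqrt K$, and then $\|\Xi^\top P\|\le C/\sqrt K$.

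It remains to show $\Sigma\preceq2\Xi\Xi^\top+\eta I$ with $\eta=100/K$. This is trivial if $\eta\ge1$. Otherwise apply (F4) to
\[
X_l=(\Sigma+\eta I)^{-1/2}\big(\xi(Y_l)\xi(Y_l)^\top+\eta I\big)(\Sigma+\eta I)^{-1/2}
\]
with $L=2/\eta$. The failure probability is at most $De^{-6D/K}\le D^{-5}\le0.01$.
\end{proof}

\section{Proof of Lemma \ref{lem:run}}

Let $h(z)=\Pr(f(x+\sigma z)=c)-\Pr(f(x+\sigma z)=c')$. Its smoothing is $g$, and $o(a)$ has mean $H(a)=h(Ma/|a|)$. Let $G$ and $\Sigma$ be defined from $H$. If $\eps\ge1$, both claims are vacuous. Otherwise $D\ge C_0^2$, so we may assume that $D$ is large. Put $\eps_0=\sqrt{\log D/D}$. Condition on $M$ and $V$ satisfying Lemmas~\ref{lem:sketch} and~\ref{lem:pca}.

\paragraph{The target} By Lemma~\ref{lem:weak}, for $|w|,|w'|\le2r$,
\begin{equation}\label{eq:small}
|P\nabla G(w)|\le\frac C{\sqrt K},\quad \|\nabla^2G(w)P\|\le\frac C{\sqrt K},\quad |\nabla G(w)-\nabla G(w')|\le C|w-w'|_\Sigma .
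\end{equation}
For $v\in V$ with $|v|\le r$ and $0<t\le t_0$, define the partial Moreau envelope
\[
\Psi(v,t)=\min_{y\in V^\perp,\ |y|\le r}\Big[G(v+y)+\frac{|y|^2}{2t}\Big].
\]
Take $c_0$ small. By \eqref{eq:small} and Lemma~\ref{lem:pca}, the objective is strongly convex. Also, the map $y\mapsto-tP\nabla G(v+y)$ takes values in the unit ball and is $\frac12$-Lipschitz for both $|\cdot|$ and $|\cdot|_\Sigma$. Its fixed point $y^*=y^*(v,t)$ is the minimizer. It depends smoothly on $t$, satisfies $|y^*|\le t$, and gives
\begin{equation}\label{eq:psi}
\Psi(v,t)=G(v+y^*)+\tfrac t2|P\nabla G(v+y^*)|^2,\qquad
\partial_t\Psi=-\frac{|y^*|^2}{2t^2}\ge-\frac12 .
\end{equation}

\paragraph{The estimate} There are at most $D(2rD+1)^K$ grid points. At each we apply Lemma~\ref{lem:batch} at most $2J+4$ times, with $b=KD$ and $p=C_2K\log D$. For a suitable $C_2$, independent of $c_0$, the total failure probability is at most $0.01$. We have $p\le C_2D$ and $p\le C_2\sqrt b\log b\le b^{3/4}$. In each application the point and the matrix depend only on earlier batches.

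Fix a grid point and let $E_i=P(\hat\Gamma_i-\nabla G)(v+y_{i-1})$. If $|y_{i-1}|\le1$, the choices $B=P$ and $B=\Sigma^{1/2}P$ give
\[
|E_i|\le C\,\frac{\sqrt D+\sqrt p}{\sqrt{KD}}\le\frac C{\sqrt K},\qquad
|E_i|_\Sigma\le C\,\frac{1+\sqrt{p/K}}{\sqrt{KD}}\le\frac{C\eps_0}{\sqrt K}.
\]
The first bound gives $|y_i|\le Cc_0\le1$, so the induction continues. The second gives $|y_i-y^*|_\Sigma\le\frac12|y_{i-1}-y^*|_\Sigma+C\eps_0$. Hence $|y_J-y^*|_\Sigma\le C\eps_0$.

Put $w=v+y_J$ and $q=P\nabla G(w)$. By Lemma~\ref{lem:weak}, \eqref{eq:small} and \eqref{eq:psi},
\[
\big|G(w)+\tfrac t2|q|^2-\Psi(v,t)\big|\le C\big(1+t/\sqrt K\big)|y_J-y^*|_\Sigma\le C\eps_0 .
\]
Let $q'=P\hat\Gamma_{J+1}(w)$ and $q''=P\hat\Gamma_{J+2}(w)$. As above, $|q|$ and $|q'|$ are at most $C/\sqrt K$. Write
\[
\ip{q'}{q''}-|q|^2=\ip q{q'-q}+\ip{q'}{q''-q}.
\]
Lemma~\ref{lem:batch} with $B=q^\top$ and $B=q'^\top$ bounds each term by $C\eps_0/\sqrt K$. It also gives $|\hat G_{J+1}(w)-G(w)|\le C\eps_0$. Thus $|\hat\Psi-\Psi|\le C\eps_0$ on the whole grid.

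Choose $C_0$ so that this error, the error in Lemma~\ref{lem:sketch} and $D^{-1/2}$ are each at most $\eps/3$. The events used hold together with probability at least $0.87$.

\paragraph{Claim (a)} Let $|w|<\hat R$ and write $w=v+y$ with $v\in V$, $y\in V^\perp$. Round the coordinates of $v$ toward zero to get $v'\in\mathcal N$. Then $|v'|\le|v|$ and $|v-v'|\le\sqrt K/D\le\eps/3$. Since $|v'|^2+|y|^2<\hat R^2$, some $t\in\mathcal T$ has $\hat\Psi(v',t)-\eps>|y|^2/(2t)$. Therefore
\[
G(v'+y)\ge\Psi(v',t)-\frac{|y|^2}{2t}>\frac{2\eps}3 ,
\]
and $G(w)>\eps/3$. Lemma~\ref{lem:sketch}, applied to each $R<\hat R$, gives (a).

\paragraph{Claim (b)} For $|w|\le R$, Lemma~\ref{lem:sketch} at radius $|w|$ gives
\[
G(w)\ge\frac{R^2-|w|^2}{2t_0}+\frac{5\eps}3 .
\]
Take $v\in\mathcal N$ with $|v|<R$ and put $s=(R^2-|v|^2)^{1/2}$. If $|y^*(v,t_0)|\le s$, let $t=t_0$. Otherwise, by continuity, choose $t\in(0,t_0)$ with $|y^*(v,t)|=s$. In both cases $\Psi(v,t)\ge s^2/(2t)+5\eps/3$. Round $t$ up to $t'\in\mathcal T$. Since $t'-t\le D^{-1/2}$, \eqref{eq:psi} gives $\hat\Psi(v,t')\ge s^2/(2t')+\eps$. So the term for $v$ in the output is at least $R$. The same holds trivially when $|v|\ge R$. \qed

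\section{Proof of Theorem \ref{thm:main}}

There are $O(\Lambda)$ remaining values of $K$, each with $O(\Lambda)$ runs of $O(KD_K\Lambda)$ evaluations. The total is at most $n$ if $C_1$ is large. No evaluation point depends on a label.

The two properties in Lemma~\ref{lem:run} say that the output lies in a fixed interval. By Hoeffding's inequality, a median misses that interval with probability at most $e^{-2\Lambda}$. There are at most $k^2n$ medians, so with probability at least $1-\beta$ all of them have both properties. Property (a) gives (i).

For (ii), put $\kappa_1=C_3\Lambda n^{-1/4}$ with $C_3$ large, and suppose first that $\kappa\ge\kappa_1$. Let $K$ be the least power of $4$ with $K\ge r^2/(c_0\kappa)^2$. Then $D_K\ge3K\Lambda$, so $K$ is not discarded. For this $K$ and $|\delta|\le R$,
\[
\frac{R^2-|\delta|^2}{2t_0}\le\frac{r(R-|\delta|)}{c_0\sqrt K}\le\kappa(R-|\delta|),\qquad
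2\eps\le\frac{C_4\Lambda^2}{\kappa\sqrt n}.
\]
So \eqref{eq:cond} with constant $C_4$ implies the hypothesis of (b) for every $c'\ne c$, and $\hat R\ge R$.

Now take $C=C_4+rC_3^2$ in \eqref{eq:cond}. If $\kappa<\kappa_1$, the condition gives $\mu_c\ge\kappa_1r+C_4\Lambda^2/(\kappa_1\sqrt n)$ on the ball. Since $\mu_c\le1$, this forces $\kappa_1\le1$, and the previous case applies with $\kappa_1$.

For \eqref{eq:rate}, apply (ii) with $\kappa=\kappa^*$ and $R=R^*-C\Lambda^2/(\kappa^2\sqrt n)$, if this is positive. Finally, forming the evaluation points costs $O(dn^2)$. Each run has $n^{C/\kappa_0^2}$ grid points, and each costs $\mathrm{poly}(n)$ per pair of classes. \qed

\section{Proof of Proposition \ref{prop:slope}}

(a) Suppose $\kappa^*=0$. Then for some $c'$, with $g$ as in Lemma~\ref{lem:run}, there are points $\delta_i$ in the open ball with $g(\delta_i)/(R^*-|\delta_i|)\to0$. A subsequence converges to a zero $\delta$ of $g$, so $|\delta|=R^*$. Since $\delta$ minimizes $g$ on the ball and $\nabla g(\delta)\ne0$, this gradient is a negative multiple of $\delta$. Near $\delta$ the radial derivative is therefore at most $-\eta$ for some $\eta>0$. As $g\ge0$ on the sphere, $g(\delta_i)\ge\eta(R^*-|\delta_i|)$ far along the subsequence, a contradiction.

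(b) The function $p_c$ is a convolution of log-concave functions, hence log-concave by Pr\'ekopa's theorem. It is at least $1/2$ at distance $\sigma R^*$ from $x$. For $s=|\delta|/R^*\le1$ this gives $\mu(\delta)\ge(2p_{(1)})^{1-s}-1\ge(1-s)\log(2p_{(1)})$.

(c) Set $R^*_\tau=0$ for $\tau\ge\mu(0)$. The function $\tau\mapsto R^*_\tau$ is nonincreasing, so $\nu=-dR^*_\tau$ is a measure of mass at most $r$. If $\kappa^*_\tau<\kappa$, some $|\delta|<R^*_\tau$ has $0<\mu(\delta)-\tau<\kappa(R^*_\tau-|\delta|)$. With $\tau'=\mu(\delta)$ we have $R^*_{\tau'}\le|\delta|$, so $\nu([\tau,\tau'])>(\tau'-\tau)/\kappa$. Thus the uncentered maximal function of $\nu$ exceeds $1/\kappa$ at $\tau$. By the Hardy--Littlewood inequality on the line, such $\tau$ have measure at most $2\kappa\,\nu(\R)$. \qed

\section{Proof of Theorem \ref{thm:lower}}

Take $x=0$ and $\sigma=1$. Let $q=\lfloor1/(400m\kappa^2)\rfloor$. Our classifiers use only $mq$ coordinates, so we may assume $d=mq$. In this section constants depend only on $m$. We take $q$ large, and $o(1)$ refers to $q\to\infty$, uniformly in $n$ and in the certifier. For a constant $B\ge1$ chosen below, put
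\[
\alpha=d^{-1/2}\ge20\kappa,\qquad \mathcal I=q^{1-3/m},\qquad \vartheta=\sqrt{16m\log n},\qquad \eta=\frac{\sqrt{\mathcal I/n}}{B\vartheta^m}.
\]
The assumption on $n$ gives $\eta\le q^{-m}$.

\paragraph{The classifiers} We have
\[
\E e^{-\mathrm i\alpha|\delta+Z|^2}=(1+2\mathrm i\alpha)^{-d/2}\exp\big(-\mathrm i\alpha|\delta|^2/(1+2\mathrm i\alpha)\big).
\]
So for a suitable phase $\varphi$, the function $h_0(z)=\sin(\varphi-\alpha|z|^2)$ has smoothing
\[
g_0(\delta)=(1+4\alpha^2)^{-d/4}e^{-2\alpha\alpha'|\delta|^2}\sin\big(\alpha'(1-|\delta|^2)\big),\qquad \alpha'=\frac\alpha{1+4\alpha^2}.
\]
This vanishes at $|\delta|=1$. For $|\delta|\le2$ its derivative in $|\delta|^2$ lies in $[-2\alpha,-\alpha/4]$.

Write $z=(z^1,\dots,z^m)$ with $z^i\in\R^q$, and $\bar z=z\mathbf 1\{|z|\le2\sqrt d\}$. For a tensor $X\in(\R^q)^{\otimes m}$ let $X(z)=\ip X{z^1\otimes\cdots\otimes z^m}$. On input $z$, the classifier $f_X$ draws $O=X(\bar z)+N(0,1)$ and returns a label in $\{\pm1\}$ with mean $\frac12(h_0(z)+\sin O)$. Its expected label is
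\[
\tfrac12h_0(z)+\tfrac1{2\sqrt e}\sin X(\bar z).
\]
The smoothing $g_X$ of this function is the margin of class $+1$.

Let $W$ be a tensor with independent $N(0,1)$ entries. Let $u_1,\dots,u_m$ be independent and uniform on $\{\pm q^{-1/2}\}^q$, and let $S=B\eta\,u_1\otimes\cdots\otimes u_m$. Under the null, $X=\eta W/\sqrt q$. Under the alternative, $X=\eta W/\sqrt q+S$.

\paragraph{The radii differ} By a net argument and Markov's inequality, $\|W\|_\inj\le C\sqrt q$ and $\|W\|_F\le Cq^{m/2}$ with probability at least $0.99$. Call such $W$ good. For good $W$, under either hypothesis,
\[
\|\sin X(\bar Z)-X(Z)\|_2\le\|X(Z)\|_6^3+\|X(Z)\|_4\,e^{-d/8}\le C\big(\|X\|_F^3+\|X\|_Fe^{-d/8}\big)=o(\eta).
\]
The smoothing of $X(z)$ is $X(\delta)$. So on $|\delta|\le2$, the function $g_X$ equals $\frac12g_0$ under the null and $\frac12g_0+S(\delta)/(2\sqrt e)$ under the alternative, up to a remainder. The value and gradient of the remainder are at most $C_5\eta$, with $C_5$ independent of $B$. Note that $\eta/\alpha=o(1)$.

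Under the null it follows that $1-8C_5\eta/\alpha\le R^*\le3/2$. Moreover $g_X\ge3\alpha/32-C_5\eta$ on $|\delta|\le1/2$, and its radial derivative is at most $-\alpha/8+C_5\eta$ on $1/2\le|\delta|\le2$. Hence $\kappa^*\ge\alpha/20\ge\kappa$.

Under the alternative, put $\rho=1-(8C_5+1)\eta/\alpha$ and $\delta=\rho(-u_1,u_2,\dots,u_m)/\sqrt m$. Then
\[
g_X(\delta)\le(17C_5+2)\eta-\frac{B\eta}{2\sqrt e}(2\sqrt m)^{-m}<0
\]
for large $B$, while $g_X(0)>0$. So $R^*\le\rho$.

We show below that the output of the certifier has the same law under both hypotheses, up to $o(1)$ in total variation. Under the alternative, $\Pr(\hat R\le\rho)\ge0.89$. Hence some good $W$ has $\Pr(\hat R\le\rho)\ge1/2$ under the null. For that classifier,
\[
R^*-\rho\ge\frac\eta\alpha\ge\frac{q^{1-3/(2m)}}{B\vartheta^m\sqrt n},
\]
which is the claimed bound.

\paragraph{Likelihood ratios} Reveal the values $O$ to the certifier. Fix its random seed and the randomness that turns $O$ into a label. Each query $z_t$ is then a function of the earlier values.

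For a fixed tensor $T$, let $\Pr_T$ be the law of the values when $X=T+\eta W/\sqrt q$. Let $A_t$ be the matrix with rows $\bar z_s^1\otimes\cdots\otimes\bar z_s^m$ for $s\le t$, and let $V_t=I+\eta^2A_tA_t^\top/q$. Integrating out $W$ shows that the density of $(O_1,\dots,O_t)$ is the $N(A_tT,V_t)$ density, with $A_t$ computed from the argument. So the likelihood ratio against $\Pr_0$ is
\[
L_T^t=\exp\big(\ip{A_tT}{V_t^{-1}O_{\le t}}-\tfrac12\ip T{\Omega_tT}\big),\qquad \Omega_t=A_t^\top V_t^{-1}A_t .
\]
It has mean one under $\Pr_0$ at every bounded stopping time. Also $\Omega_t\preceq A_t^\top A_t$ and $\|\Omega_t\|\le q/\eta^2$.

Let $\tau_i$ be the number of queries made before the first one with $|\ip{u_i}{\bar z^i}|>\vartheta$, or $n$ if there is none. For fixed $u_i$ this is a stopping time. Let $\tau=\min_i\tau_i$. Under $\Pr_0$ the queries are independent of $u$, so Hoeffding's inequality gives
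\[
\Pr\nolimits_0(\tau_i<n)\le2ne^{-\vartheta^2/(8m)}=2/n .
\]
For $t\le\tau$ we have $\ip S{\Omega_tS}\le nB^2\eta^2\vartheta^{2m}=\mathcal I$.

\paragraph{A second moment bound} Let $u'$ be a second copy of $u$, with associated $S'$ and $\tau'$. We consider two couplings. In the first, $u'$ is independent of $u$, and we set $t=n$ and $i=1$. In the second, $u_i'=u_i$ for a given $i$, the other factors are independent, and $t=\tau_i$. We claim that in both cases
\begin{equation}\label{eq:second}
\E_{u,u'}\E_0\big[L_S^tL_{S'}^t\mathbf 1\{\tau\ge t,\ \tau'\ge t\}\big]\le1+o(1).
\end{equation}

Let $\zeta=\ip S{\Omega_tS'}$. Condition on the values $O$, on $u'$ and on $u_i$. This fixes $t$ and $\Omega_t$. Then $\zeta$ is multilinear in the other $m-1$ factors of $u$, with $L^2$ norm at most $B^2q\cdot q^{-(m-1)/2}$. By (F5) with $p=20\mathcal I$ and Markov's inequality, $\Pr_0(\zeta>\zeta_0)\le e^{-20\mathcal I}$, where
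\[
\zeta_0=eB^2q\,(20q^{-3/m})^{(m-1)/2}=o(1)
\]
because $m\ge4$.

Since $L_S^tL_{S'}^t=L_{S+S'}^te^\zeta$, the event $\zeta\le\zeta_0$ contributes at most $e^{\zeta_0}$ to \eqref{eq:second}. When $\tau,\tau'\ge t$ we have $(L_S^tL_{S'}^t)^2\le e^{6\mathcal I}L^t_{2S+2S'}$. By Cauchy--Schwarz, the event $\zeta>\zeta_0$ contributes at most $e^{3\mathcal I-10\mathcal I}$. This proves \eqref{eq:second}.

\paragraph{Conclusion} Under the alternative, the probability of $\{\tau=\tau_i<n\}$ is
\[
\E_{u_i}\E_0\Big[\mathbf 1\{\tau_i<n\}\;\E_{(u_l)_{l\ne i}}\big[L_S^{\tau_i}\mathbf 1\{\tau\ge\tau_i\}\big]\Big].
\]
By Cauchy--Schwarz and \eqref{eq:second} for the second coupling, this is at most $(1+o(1))\sqrt{2/n}$. Summing over $i$ shows that $\tilde L=\E_u[L_S^n\mathbf 1\{\tau=n\}]$ has $\E_0\tilde L=1-o(1)$. The first coupling gives $\E_0\tilde L^2\le1+o(1)$. The full likelihood ratio $L=\E_uL_S^n$ is at least $\tilde L$, so the total variation distance is
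\[
\E_0(1-L)_+\le\E_0|1-\tilde L|=o(1). \qquad\qed
\]

\end{document}
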